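# Conditional Lower Bounds and a Faster Method for Finding Valid Cycles in OSPF Routing Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

A valid cycle is a conflict between two desired shortest path graphs which shows that no OSPF weights realize both. Given one routing tree for each destination in a network with $n$ nodes, a valid cycle can be found in $O(n^3)$ time by comparing all pairs of trees. We prove that no $O(n^{3-\varepsilon})$ method exists, assuming the Strong Exponential Time Hypothesis or a weaker hypothesis on formula satisfiability. This holds even for sparse networks and for routings that pass the older sub-optimality test.

We also determine, up to a constant factor, how much of the exponent can be saved when the network has fixed treewidth $k$. We give a method with running time $O(n^{3-2/(2k+1)})$, which also allows load balancing. Under the same hypothesis, and for $k\ge 11$, no method has an exponent below $3-2/(k-8)$.

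**Key words:** OSPF, compatible weights, valid cycles, lower bounds, treewidth.

## 1 Introduction

The operator of an OSPF network controls the traffic through the link weights, since the routers only use shortest paths. A desired routing is described by a number of shortest path graphs (SP-graphs), and there may be no weights that produce all of them. Broström and Holmberg [6] introduced *valid cycles* as certificates for this. A valid cycle involves only two SP-graphs, and it points out the arcs that are in conflict.

For $m$ SP-graphs in a network $G=(N,A)$, their method has complexity $O(m^2|A||N|^3)$, and they expect that this can be lowered. Faster methods followed in [7]. The best bound known to us is $O(m^2|A|)$, or $O(m^2|N|)$ for trees, obtained by computing strongly connected components for each pair of SP-graphs. With one tree per destination, this is cubic in $n=|N|$. The input then has size $O(n^2)$, and the weaker condition of sub-optimality can be checked in $O(n^2)$ time. We ask whether the stronger test has to cost an extra factor $n$.

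Our main result is that it does, up to subpolynomial factors, unless Boolean formula satisfiability can be solved exponentially faster than by exhaustive search. That would refute the Strong Exponential Time Hypothesis (SETH). The hard routings are sub-optimal, all their routes have at most three arcs, and they arise by routing some destinations with one set of weights and the rest with another. Under the same assumption, polynomial preprocessing gives no polynomial speed-up when one new tree is tested against a stored routing.

The lower bound weakens when the network has small separators, and we show that this is unavoidable. For fixed treewidth $k$ and SP-graphs with distinct destinations, we give a method with complexity $O(m^{2-2/(2k+1)}n)$. With one tree per destination, the best exponent is therefore $3-\Theta(1/k)$ under our assumption, and the two bounds on the saving differ asymptotically by a factor of two.

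Earlier hardness results for compatible weights concern other questions, such as finding small integer weights [3]. Obstructions involving many paths are studied in [5]. We know of no earlier superlinear lower bound for finding valid cycles, and of no method that avoids spending linear time on each pair.

Several tools are borrowed. Splitting the variables of a formula into enumerated groups is standard, see [10]. Passing them through a few hub nodes is done for the diameter problem in [2], and formula satisfiability is used as a weaker assumption than SETH in [1]. Tabulating the few patterns that occur on a small piece of a graph is familiar from distance computations, see [9]. Our bound on the number of patterns adapts Postnikov's argument that the trees in a triangulation of a root polytope have different degree vectors [11, Section 12].

Section 2 gives the definitions and the hypothesis. The hard routings are constructed in section 3, and the lower bounds are derived in section 4. Section 5 bounds the number of ways in which SP-graphs can behave behind a separator, and section 6 turns this into a method. An example is given in section 7, and open questions in section 8.

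## 2 Problem formulation

The directed graph $G=(N,A)$ has $n$ nodes and no loops or parallel arcs. Opposite arcs are allowed. Its treewidth is that of the underlying undirected graph. If the treewidth is at most $k$, any $p$ nodes span at most $2kp$ arcs. Running times refer to deterministic methods on a word RAM, and constants in the $O$-notation may depend on fixed parameters such as $k$.

Throughout the paper, each SP-graph $A_l\subseteq A$, $l=1,\dots,m$, is an *in-graph*. This means that it has no directed cycle, and has a *root* that can be reached from every node. The roots are distinct, so $m\le n$. Reversing all arcs gives the corresponding results for out-graphs.

The paths in $A_l$ to its root are called *routes*. If each node has only one route, $A_l$ is an *in-tree*. A family of SP-graphs is *complete* if $m=n$. Positive integer weights are *compatible* with $A_l$ if $A_l$ consists of exactly the arcs on shortest paths to its root. Following [6], a family of in-trees is *sub-optimal* if any two routes that visit the same two nodes in the same order agree between these nodes.

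**Definition 1** Let $C$ be a cycle in $G$, with forward arcs $F$ and backward arcs $B$. It is a *valid cycle* for $A_l$ and $A_{l'}$ if $F\subseteq A_l$, $B\subseteq A_{l'}$, and some arc of $C$ lies outside $A_l\cap A_{l'}$.

**Lemma 1** ([6, Theorem 2]) If two SP-graphs have a valid cycle, no weights are compatible with both.

The *conflict graph* $\Gamma(l,l')$ has node set $N$. It has an arc $i\to j$ for each $(i,j)\in A_l$, and an arc $j\to i$ for each $(i,j)\in A_{l'}$. An arc is *marked* if the underlying arc of $G$ belongs to only one of the two SP-graphs. The following reformulation is not new, and we call it the *pair test*.

**Lemma 2** $A_l$ and $A_{l'}$ have a valid cycle if and only if a marked arc of $\Gamma(l,l')$ lies on a closed directed walk. This can be decided, and a cycle found, in time $O(|A_l|+|A_{l'}|)$.

**Proof:** A valid cycle is such a walk. Conversely, a marked arc on a closed walk lies on a simple directed cycle. This cycle can use an arc of $G$ twice only if it consists of the two copies of a common arc, and these are unmarked. Hence it is a valid cycle. It thus suffices to look for a marked arc inside a strongly connected component, which takes linear time [12]. □

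Our question is how fast one can decide whether *some* pair of SP-graphs has a valid cycle. For in-trees, lemma 2 gives the bound $O(m^2n)$.

**Comments:** Sub-optimality of a complete family of in-trees can be checked in $O(n^2)$ time. Let $z^-$ be the node just before $z$ on the route from $u$ to $z$. One checks, whenever $z^-\ne u$, that $u$ uses the same first arc towards $z$ and towards $z^-$. By induction along the route, this holds for all $u$ and $z$ exactly when every subpath of a route is a route.

A *formula* is built with AND and OR from variables and negated variables. Our lower bounds use the following assumption.

**Hypothesis F** There are no constants $\delta>0$ and $c$ such that satisfiability of formulas with $\nu$ variables and $L$ leaves can be decided in time $O(L^c\,2^{(1-\delta)\nu})$.

SETH [8] says that for each $\delta>0$ there is a clause length for which CNF satisfiability cannot be decided in time $O(2^{(1-\delta)\nu})$. Such formulas have polynomially many leaves, so SETH implies hypothesis F.

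## 3 Routing patterns from switching graphs

We will let two routing trees jointly open and close the arcs of an auxiliary graph. The difficulty is to complete these trees to a sub-optimal routing with no other conflicts.

Fix integers $t,t'\ge1$ and $q\ge2$. We consider vectors $x\in\{0,\dots,q-1\}^t$ and $y\in\{0,\dots,q-1\}^{t'}$, and set $x_0=y_0=0$.

**Definition 2** A *switching graph* $H$ is a directed multigraph without loops, in which each arc $e$ carries two tests,
$$x_{i(e)}-x_{j(e)}\le\theta(e)\qquad\text{and}\qquad y_{i'(e)}-y_{j'(e)}\le\theta'(e).$$
Here $i(e)\ne j(e)$ lie in $\{0,\dots,t\}$, $i'(e)\ne j'(e)$ lie in $\{0,\dots,t'\}$, and $\theta(e),\theta'(e)$ are integers in $[-q,q]$. The subgraph of arcs whose tests both hold is denoted by $H(x,y)$.

A test can express $x_i\le\theta$ or $x_i\ge\theta$, and it can be made always true or always false.

Given $H$ and two sets of vectors $X$ and $Y$, we build a network $G$ with the following nodes.

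- The nodes of $H$, and three nodes $a_e,b_e,c_e$ for each arc $e$ of $H$.
- The *hubs* $h_*,h_0,\dots,h_t$ and $h'_*,h'_0,\dots,h'_{t'}$.
- A *sink* $s_x$ for each $x\in X$, and a sink $s'_y$ for each $y\in Y$.
- A *centre* $o$, and any number of *idle* nodes.

The *main arcs*, and two sets of weights $w$ and $w'$, are given in table 1, where $x_*=y_*=0$. In addition, the centre has an arc to and from every other node, with weight $10q$ in both $w$ and $w'$.

**Table 1:** The main arcs. The first eight rows apply to each arc $e=(u,v)$ of $H$.

| Arc | $w$ | $w'$ |
|---|---|---|
| $(a_e,u)$ | $4q$ | $1$ |
| $(a_e,c_e)$ | $1$ | $1$ |
| $(a_e,h_{j(e)})$ | $2q+2\theta(e)+2$ | $1$ |
| $(c_e,h_{i(e)})$ | $2q$ | $1$ |
| $(b_e,v)$ | $1$ | $4q$ |
| $(b_e,c_e)$ | $1$ | $1$ |
| $(b_e,h'_{j'(e)})$ | $1$ | $2q+2\theta'(e)+2$ |
| $(c_e,h'_{i'(e)})$ | $1$ | $2q$ |
| $(u,h_*)$ and $(u,h'_*)$, for each node $u$ of $H$ | $1$ | $1$ |
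| $(h_i,s_x)$, for $i\in\{*,0,\dots,t\}$, $x\in X$ | $2x_i+1$ | $1$ |
| $(h'_i,s'_y)$, for $i\in\{*,0,\dots,t'\}$, $y\in Y$ | $1$ | $2y_i+1$ |

A *main path* is a path of main arcs. It has at most three arcs, and weight at most $6q+1$ under both $w$ and $w'$. A path with $o$ as an inner node has weight at least $20q$.

Hence, for distinct nodes $u,z\ne o$, the shortest paths from $u$ to $z$ are main paths if a main path exists. Otherwise $u,o,z$ is the unique shortest path. The unique shortest path to or from $o$ is the direct arc.

**Lemma 3** If $z$ is not a sink, the shortest paths to $z$ are unique, and they are the same under $w$ and $w'$.

**Proof:** It suffices to show that there is at most one main path from each node to $z$. Two such paths would have to start at some $a_e$ or $b_e$ and end at a hub. The node $a_e$ reaches $h_*$ and $h'_*$ through $u$, reaches $h_{i(e)}$ and $h'_{i'(e)}$ through $c_e$, and reaches $h_{j(e)}$ directly. These five hubs are distinct. The same argument applies to $b_e$. □

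**Lemma 4** The shortest paths to $s_x$ under $w$ are unique, and so are the shortest paths to $s'_y$ under $w'$. Their first arcs are those of table 2.

**Table 2:** Next nodes in the trees of the sinks, for $e=(u,v)$.

| From | Towards $s_x$ | Towards $s'_y$ |
|---|---|---|
| $a_e$ | $c_e$ if the $x$-test of $e$ holds, else $h_{j(e)}$ | $u$ |
| $b_e$ | $v$ | $c_e$ if the $y$-test of $e$ holds, else $h'_{j'(e)}$ |
| $c_e$ | $h_{i(e)}$ | $h'_{i'(e)}$ |
| node of $H$ | $h_*$ | $h'_*$ |
| unprimed hub | $s_x$ | $o$ |
| primed hub | $o$ | $s'_y$ |
| $o$ | $s_x$ | $s'_y$ |
| any other node except the root | $o$ | $o$ |

**Proof:** Consider $s_x$ and $w$. Only the nodes $a_e$ and $b_e$ have more than one main path to $s_x$. From $b_e$, the path through $v$ has weight $3$, while the path through $c_e$ has weight at least $2q+2>3$.

From $a_e$, the main paths starting towards $c_e$, $h_{j(e)}$ and $u$ have the weights
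$$2q+2x_{i(e)}+2,\qquad 2q+2\theta(e)+2x_{j(e)}+3,\qquad 4q+2 .$$
The first is at most $4q$, so the third is never the smallest. The first minus the second equals $2(x_{i(e)}-x_{j(e)}-\theta(e))-1$. This number is odd, and it is negative exactly when the $x$-test holds.

The case of $s'_y$ and $w'$ follows by interchanging primed and unprimed symbols, $a_e$ and $b_e$, and $u$ and $v$. □

Let $\mathcal R$ be the complete family of in-trees given by lemmas 3 and 4. For fixed $t$ and $t'$, the network has $O(n)$ arcs, and each tree can be written down in $O(n)$ time.

**Lemma 5** The family $\mathcal R$ is sub-optimal, and each route has at most three arcs. The weights $w$ are compatible with all its trees except possibly those of the sinks $s'_y$. The weights $w'$ are compatible with all its trees except possibly those of the sinks $s_x$.

**Proof:** Only sub-optimality remains to be shown. No main arc leaves a sink, so no sink is an inner node of a route. A subpath of a route that ends before the root therefore ends at a node that is not a sink. It is shortest under $w$ or under $w'$, so it is a route by lemma 3. A subpath that ends at the root is a route by definition. Thus every subpath of a route is the unique route between its ends. □

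**Lemma 6** The only pairs in $\mathcal R$ that can have a valid cycle consist of the trees of a sink $s_x$ and a sink $s'_y$. Such a pair has a valid cycle if and only if $H(x,y)$ has a directed cycle.

**Proof:** The first statement follows from lemmas 1 and 5.

Now form the conflict graph, with the tree of $s_x$ forwards and the tree of $s'_y$ backwards. Divide the nodes into five groups, in the order
$$\{s'_y\},\quad \text{primed hubs},\quad \text{all remaining nodes},\quad \text{unprimed hubs},\quad \{s_x\}.$$
By table 2, each arc of the conflict graph either leads to a later group or stays in the middle group. Every closed walk thus lies in the middle group.

Within this group, $o$ is joined only to the other sinks and to the idle nodes. These nodes have no other neighbours in the conflict graph, and the arcs are unmarked. The remaining arcs of the group lie on the paths
$$u\to a_e\to c_e\to b_e\to v,\qquad e=(u,v).$$
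The first and last arcs of such a path are always present, and they are marked. The second is present exactly when the $x$-test of $e$ holds, and the third exactly when the $y$-test holds. A marked arc therefore lies on a closed walk if and only if $H(x,y)$ has a directed cycle. Lemma 2 completes the proof. □

**Comments:** All links can be made bidirectional by adding the missing opposite arcs with weight $30q$. All distances are at most $20q$, so no route changes.

## 4 Lower bounds

Let $\varphi$ be a formula with $L$ leaves. Divide its variables into three groups of $td$, $t'd$ and $g$ variables, where $d\ge1$, and let $q=2^d$. By reading $d$ variables as one digit, we identify the assignments to the first two groups with the vectors $x$ and $y$.

**Lemma 7** In time $O(qL2^g)$ one can construct a switching graph $H$ of size $O(qL2^g)$, such that $H(x,y)$ has a directed cycle if and only if $(x,y)$ extends to a satisfying assignment of $\varphi$. The network $G$ built from $H$ has treewidth at most $t+t'+7$.

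**Proof:** Take the OR of $2^g$ copies of $\varphi$, one for each assignment to the third group. In each copy the literals of that group become constants.

A literal of the first group is true exactly when one digit $x_i$ lies in a certain subset of $\{0,\dots,q-1\}$. Replace it by the OR, over all $\theta$ in this subset, of $(x_i\le\theta)$ AND $(x_i\ge\theta)$. Do the same for the second group. The result has at most $2qL2^g$ leaves, and each leaf is a test.

Represent each leaf by an arc whose other test is always true. Represent AND by series composition and OR by parallel composition. This gives an acyclic graph with two terminals, in which the arcs that pass their tests contain a path from the first terminal to the second exactly when the formula is true. We obtain $H$ by adding an arc from the second terminal to the first, with both tests always true.

Deleting the centre and the $t+t'+4$ hubs from $G$ leaves isolated nodes and, ignoring directions, a subdivision of $H$. This subdivision is series-parallel, and so has treewidth at most $2$. Each deleted node adds at most one to the treewidth. □

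**Theorem 1** Assume hypothesis F, and fix $k\ge11$ and $\varepsilon>0$. Consider the problem of deciding whether a family of in-trees in a network of treewidth at most $k$ has a valid cycle.

(a) For complete families, it cannot be solved in time $O(n^{3-2/(k-8)-\varepsilon})$.

(b) For any fixed $0<\mu\le1$ and families with $m\le n^\mu$, it cannot be solved in time $O(n^{1+\mu(2-2/(k-8))-\varepsilon})$.

Both statements remain true if the family is required to be sub-optimal, to have routes of at most three arcs, and to be the union of two families that each have compatible weights.

**Proof:** We may assume that $\varepsilon\le1$. In case (a), set $\mu=1$. Let $t=t'=\lfloor(k-7)/2\rfloor$. Then $t\ge2$, $2t+7\le k$ and $1/t\le2/(k-8)$. A method contradicting the theorem therefore runs in time $O(n^{1+\mu(2-1/t)-\varepsilon})$.

Let $\varphi$ have $\nu$ variables and $L$ leaves, and set
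$$\gamma=2t-1+t/\mu,\qquad d=\lceil\nu/\gamma\rceil,\qquad q=2^d,$$
so that $q^\gamma=O(2^\nu)$. Put $td$ variables in each of the first two groups, adding unused variables if needed. The third group then has $g\le(t/\mu-1)d$ variables.

Apply lemma 7, and let $X$ and $Y$ each consist of all $q^t$ vectors. Add idle nodes, if necessary, until $n\ge(2q^t)^{1/\mu}$. The network has treewidth at most $k$ and
$$n=O(Lq^{t/\mu}).$$

In case (a) we use the whole family $\mathcal R$, and in case (b) only the $2q^t$ trees of the sinks. By lemma 5 the family has the additional properties in the theorem. By lemmas 6 and 7 it has a valid cycle if and only if $\varphi$ is satisfiable.

Writing down the instance takes time $O(mn)=O(L^2q^{t+t/\mu})$, and $t+t/\mu\le\gamma-1$ since $t\ge2$. The assumed method takes time
$$O\big(L^3q^{\,t/\mu+2t-1-\varepsilon t/\mu}\big)=O\big(L^3q^{\,\gamma-\varepsilon t/\mu}\big).$$
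With $\delta=\min(1,\varepsilon t/\mu)/\gamma$, we have decided satisfiability in time $O(L^32^{(1-\delta)\nu})$. This contradicts hypothesis F. □

Choosing $k$ large in terms of $\varepsilon$ shows that the bound $O(m^2n)$ has the right exponents.

**Corollary 1** Assume hypothesis F, and fix $\varepsilon>0$ and $0<\mu\le1$. The existence of a valid cycle cannot be decided in time $O(n^{3-\varepsilon})$ for complete families of in-trees, or in time $O(n^{1+2\mu-\varepsilon})$ for $m\le n^\mu$ in-trees. This holds even for sub-optimal families in networks with $O(n)$ arcs.

In [6] it is suggested that the search for valid cycles be used inside iterative procedures that select SP-graphs. A new tree can be compared with $n-1$ stored trees in $O(n^2)$ time. One might hope to do better by first building a data structure for the stored trees.

**Theorem 2** Assume hypothesis F, and fix $c$ and $\varepsilon>0$. No method can do both of the following.

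1. Preprocess a network, together with $n-1$ in-trees that have compatible weights, in time $O(n^c)$.
2. Given any in-tree rooted at the remaining node, decide in time $O(n^{2-\varepsilon})$ whether it has a valid cycle with some stored tree.

**Proof:** We may assume that $\varepsilon\le1$ and that $c\ge2$ is an integer. Let $t=\lceil2/\varepsilon\rceil$, $t'=ct$ and $\gamma=t'+2t-1$. For a formula with $\nu$ variables, let $d=\lceil\nu/\gamma\rceil$ and $q=2^d$. Apply lemma 7 with groups of $td$, $t'd$ and at most $(t-1)d$ variables.

Let $X$ contain all $q^t$ vectors, and let $Y=\{y\}$. Then $n=O(Lq^t)$. The network and the weights $w$ do not depend on $y$. Neither do the $n-1$ trees with roots other than $s'_y$, and $w$ is compatible with all of them.

Constructing and preprocessing these trees takes time $O(L^cq^{ct})$, and $ct\le\gamma-1$. We then construct and test the tree of $s'_y$ for each of the $q^{t'}$ vectors $y$. This takes time $O(L^2q^{t'+2t-\varepsilon t})=O(L^2q^{\gamma-1})$.

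By lemmas 6 and 7, some answer is positive if and only if the formula is satisfiable. The total time is $O(L^c2^{(1-1/\gamma)\nu})$, which contradicts hypothesis F. □

**Comments:** These results concern the detection of valid cycles. They give no lower bound for deciding whether compatible weights exist, since an instance without valid cycles need not have compatible weights.

## 5 SP-graphs behind a separator

In section 3, each hub passes one digit from a sink to the rest of the network. We now show that a node of a separator cannot pass much more than this unless a valid cycle appears. No compatible weights are assumed to exist.

For $E\subseteq A$, we call $A_l\cap E$ the *trace* of $A_l$ on $E$. A node set $K$ *separates $E$ from $z$* if every directed path in $G$ from an end of an arc in $E$ to $z$ contains a node of $K$. Paths with no arcs are included.

**Lemma 8** Let $E\subseteq A$, and let $K$ have at most $\kappa$ nodes, where $\kappa\ge1$. Consider in-graphs whose roots are separated from $E$ by $K$. If more than $(\kappa(|E|+2))^{\kappa-1}$ of them have pairwise different traces on $E$, then two of them have a valid cycle.

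**Proof:** We may assume that $E$ is nonempty, and hence that $K$ is nonempty. We associate a flow $f^l$ with each of the in-graphs $A_l$.

For each tail $u$ of an arc in $E$, let $P(u)$ be the set of directed paths in $A_l$ that start at $u$, have at least one arc, end in $K$, and have no inner node in $K$. If $u\in K$, we keep only the paths whose first arc lies in $E$.

Every node reaches the root in $A_l$, and $A_l$ is acyclic. The separation property therefore gives two facts. Each arc $(u,v)\in A_l\cap E$ is the first arc of a path in $P(u)$, and $P(u)$ is nonempty whenever $u\notin K$.

For each nonempty $P(u)$, send $\kappa$ units of flow from $u$ as follows. The paths in $P(u)$ have at most $\kappa$ different end nodes. Give each end node a positive integer share, and split this share equally between the paths ending there. Let $f^l$ be the sum of these flows. It is nonnegative, zero outside $A_l$, and positive on $A_l\cap E$.

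At a node outside $K$, the net outflow of $f^l$ is $\kappa$ if the node is a tail of an arc in $E$, and zero otherwise. This does not depend on $l$. At a node in $K$, the net outflow is an integer between $-\kappa|E|$ and $\kappa$. The net outflows sum to zero, so the number of possible net outflow vectors is at most
$$(\kappa|E|+\kappa+1)^{\kappa-1}\le(\kappa(|E|+2))^{\kappa-1}.$$

Hence two in-graphs $A_l$ and $A_{l'}$ with different traces have the same vector, and $f^l-f^{l'}$ is a circulation. It is positive only on arcs of $A_l$ and negative only on arcs of $A_{l'}$. Reversing the arcs with negative flow turns it into a nonnegative circulation in $\Gamma(l,l')$.

An arc of $E$ on which the traces differ has positive flow in exactly one of $f^l$ and $f^{l'}$. It thus gives a marked arc with positive flow in the circulation, and this arc lies on a directed cycle. By lemma 2 there is a valid cycle. □

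To apply the lemma we divide the network into pieces. The construction is a standard one for tree decompositions.

**Lemma 9** Let $G$ have fixed treewidth $k$, and let $1\le r\le n$. In $O(n)$ time one can partition $N$ into sets $S,I_1,\dots,I_p$, with $|S|+p=O(n/r)$ and $|I_j|=O(r)$, and find sets $K_j,K'_j\subseteq S$ of at most $k+1$ nodes each, with the following properties. Here $E_j$ is the set of arcs with an end in $I_j$.

(a) All ends of arcs in $E_j$ lie in $I_j\cup K_j\cup K'_j$.

(b) For each node $z\notin I_j$, either $K_j$ or $K'_j$ separates $E_j$ from $z$.

**Proof:** A tree decomposition of width $k$ with $O(n)$ bags can be found in linear time [4]. By duplicating bags, we make it a rooted tree in which each bag has at most two children.

Go through the tree from the leaves. Select a bag as soon as it forms a connected set of at least $r$ bags together with unselected bags below it. This selects $O(n/r)$ bags, and leaves components of fewer than $r$ unselected bags. Then also select the lowest common ancestor of every two selected bags, which at most doubles their number. There are now $O(n/r)$ components $\mathcal C_j$ of unselected bags, each adjacent to at most two selected bags.

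Let $K_j$ and $K'_j$ be these bags, using the empty set if one is missing. Let $S$ be the union of all selected bags, and let $I_j$ consist of the nodes outside $S$ that occur in $\mathcal C_j$.

The bags containing a given node form a subtree. A node of $I_j$ therefore occurs only in $\mathcal C_j$, so the sets form a partition, and both ends of each arc in $E_j$ occur in $\mathcal C_j$. A node of $S$ that occurs in $\mathcal C_j$ lies in $K_j$ or $K'_j$. This proves (a).

A node $z\notin I_j$ occurs in a bag outside $\mathcal C_j$. One of $K_j$ and $K'_j$ lies on all tree paths from $\mathcal C_j$ to that bag. It therefore meets every path in $G$ between $z$ and a node that occurs in $\mathcal C_j$. This proves (b). □

The sets $E_j$ are disjoint, and each has $O(r)$ arcs. The remaining arcs join nodes of $S$, so there are $O(n/r)$ of them. For $k\ge1$, define
$$\Lambda_j=2\big((k+1)(|E_j|+2)\big)^k+|I_j|=O(r^k).$$

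**Lemma 10** Among any $\Lambda_j+1$ SP-graphs with pairwise different traces on $E_j$, two have a valid cycle.

**Proof:** The roots are distinct, so at most $|I_j|$ of them lie in $I_j$. By lemma 9(b), more than $((k+1)(|E_j|+2))^k$ of the other roots are separated from $E_j$ by the same set, $K_j$ or $K'_j$. Apply lemma 8 with $\kappa=k+1$. □

## 6 A faster method for networks of bounded treewidth

By lemma 10, a piece with many traces leads quickly to a valid cycle. If all pieces have few traces, most pairs of SP-graphs repeat work already done for other pairs, and we can tabulate it.

1. **Pieces:** Let $r=\lceil m^{2/(2k+1)}\rceil$, and apply lemma 9.

2. **Traces:** For each $j$, group the SP-graphs by their trace on $E_j$. If there are more than $\Lambda_j$ groups, choose $\Lambda_j+1$ SP-graphs from different groups. Apply the pair test to all pairs of these, return the valid cycle found, and stop.

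3. **Tables:** For each $j$ and each ordered pair of traces on $E_j$, equal traces included, form the part of the conflict graph that comes from $E_j$. If it has a marked arc on a closed walk, go to 6 with two SP-graphs that have these traces. Otherwise store its *summary*. This is a graph on $K_j\cup K'_j$ with an arc $u\to v$ whenever the part has a walk from $u$ to a different node $v$. The arc is marked if some such walk uses a marked arc.

4. **Pairs:** For each pair $l,l'$, form a graph on $S$ from the summaries of all pieces and the arcs of $\Gamma(l,l')$ with both ends in $S$. If it has a marked arc on a closed walk, go to 6.

5. **No valid cycle:** Report that no valid cycle exists, and stop.

6. **Valid cycle:** Apply the pair test to the current pair, return the cycle, and stop.

**Theorem 3** Let $k\ge1$ be fixed. Given $m$ in-graphs with distinct roots in a network of treewidth at most $k$, the method finds a valid cycle, or verifies that none exists, in time $O(m^{2-2/(2k+1)}n)$.

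**Proof:** If the method stops in step 2, it finds a valid cycle by lemma 10. A closed walk found in step 3 is part of a conflict graph. A closed walk found in step 4 can be expanded into one in $\Gamma(l,l')$, with a marked arc retained. Step 6 thus always finds a valid cycle.

Conversely, suppose that $\Gamma(l,l')$ has a simple directed cycle with a marked arc. If all its arcs come from one set $E_j$, it is detected in step 3. Otherwise it visits $S$, and its visits divide it into arcs within $S$ and paths through single pieces. By lemma 9(a), each such path joins two nodes of some $K_j\cup K'_j$, and these are distinct since the cycle is simple and not confined to one piece. The path is therefore represented in the summary, by a marked arc if it contains one. The cycle is then detected in step 4, unless the method has already stopped with a valid cycle.

We now estimate the time. The traces on $E_j$ are bit strings of length $O(r)$, so grouping them by radix sort takes $O(mn)$ time over all pieces. The pair tests in step 2 are carried out for at most one piece, and take $O(r^{2k}n)$ time.

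In step 3 there are $O(n/r)$ pieces, with $O(r^{2k})$ pairs of traces each. A summary is computed in $O(r)$ time by a search from each of its at most $2k+2$ nodes, using two copies of every node to record whether a marked arc has been passed. Step 3 thus takes $O(r^{2k}n)$ time.

Each summary has constant size, so step 4 takes $O(n/r)$ time for each pair. The total is
$$O\big(mn+r^{2k}n+m^2n/r\big)=O\big(m^{2-2/(2k+1)}n\big).\qquad\square$$

Theorems 1 and 3 together give the following.

**Corollary 2** Let $\alpha_k$ be the infimum of all $\alpha$ such that the existence of a valid cycle can be decided in time $O(n^\alpha)$ for complete families of in-trees in networks of treewidth at most $k$. Under hypothesis F, for every $k\ge11$,
$$3-\frac{2}{k-8}\;\le\;\alpha_k\;\le\;3-\frac{2}{2k+1}.$$
The upper bound needs no hypothesis, and holds for all $k\ge1$, also with load balancing.

## 7 A small example

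We illustrate the construction of section 3 with $t=t'=1$, $q=2$ and $X=Y=\{0,1\}$. Let $H$ have two nodes and the arcs $e=(u,v)$ and $f=(v,u)$. The $x$-test of $e$ is $x_0-x_1\le-1$, which means that $x_1=1$. The $y$-test of $f$ likewise means that $y_1=1$. The other two tests are always true. The network has 19 nodes.

Under $w$, the main paths from $a_e$ to $s_x$ through $c_e$, $h_1$ and $u$ have the weights $6$, $5+2x_1$ and $10$. Thus $a_e$ sends its traffic for $s_0$ to $h_1$, and its traffic for $s_1$ to $c_e$. In the same way, $b_f$ uses $c_f$ for $s'_1$ but not for $s'_0$.

The conflict graph of the trees of $s_1$ and $s'_1$ contains the cycle
$$u\to a_e\to c_e\to b_e\to v\to a_f\to c_f\to b_f\to u .$$
Its forward arcs $(a_e,c_e)$, $(b_e,v)$, $(a_f,c_f)$ and $(b_f,u)$ lie in the tree of $s_1$. Its four backward arcs lie in the tree of $s'_1$.

The routing is sub-optimal, and by lemma 6 this is the only one of the 171 pairs of trees that has a valid cycle. It corresponds to the only satisfying assignment of $x_1$ AND $y_1$.

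## 8 Conclusions

Under hypothesis F, and hence under SETH, comparing all pairs of routing trees is an optimal way of finding valid cycles, up to subpolynomial factors. This remains true for sparse networks and sub-optimal routings. With one tree per destination and fixed treewidth $k$, the exponent can be lowered by an amount of order $1/k$, and under the hypothesis by no more. The faster method has not been implemented, and its constants grow quickly with $k$.

Three questions remain open. The first is the factor two in corollary 2. Our construction uses separate hubs for the two kinds of sinks, while the method allows every node of a separator to serve both. The second is whether planar networks admit a polynomially faster method. The third concerns dense networks with load balancing, where the best upper bound known to us for complete families is $O(n^4)$, while our lower bound is only cubic.

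## Bibliography

[1] A. Abboud, T. D. Hansen, V. Vassilevska Williams and R. Williams. Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made. *Proceedings of STOC*, 2016.

[2] A. Abboud, V. Vassilevska Williams and J. Wang. Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs. *Proceedings of SODA*, 2016.

[3] A. Bley. Inapproximability results for the inverse shortest paths problem with integer lengths and unique shortest paths. ZIB-Report 05-04, 2005.

[4] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25:1305–1317, 1996.

[5] G. Bodwin. On the structure of unique shortest paths in graphs. arXiv:1804.09745.

[6] P. Broström and K. Holmberg. Determining the non-existence of compatible OSPF weights. Department of Mathematics, Linköping University.

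[7] P. Broström and K. Holmberg. Compatible weights and valid cycles in non-spanning OSPF routing patterns. *Algorithmic Operations Research*, 4(1):19–35, 2009.

[8] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62:367–375, 2001.

[9] J. Li and M. Parter. Planar diameter via metric compression. *Proceedings of STOC*, 2019.

[10] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *Proceedings of SODA*, 2010.

[11] A. Postnikov. Permutohedra, associahedra, and beyond. *International Mathematics Research Notices*, 2009(6):1026–1106, 2009.

[12] R. E. Tarjan. Depth-first search and linear graph algorithms. *SIAM Journal on Computing*, 1:146–160, 1972.
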